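\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathsf{d}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\ddiv}{div}

\title[Turnpike estimates for constrained Mean Field Games]{Pointwise turnpike estimates for first-order Mean Field Games with state constraints and coercive monotone couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

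\begin{abstract}
We consider first-order mean field games on $[0,T]$ constrained to a bounded Lipschitz domain. The Lagrangian is uniformly convex with bounded Hessian in the velocity, and the coupling is continuous, bounded in $C^2$ and monotone with an $L^2$ coercivity. For reversible Lagrangians we prove that, at every time $t$, the coupling differs from its ergodic value by $o(\tau^{-1/2})$ in $L^2$ and by $o(\tau^{-2/(d+4)})$ uniformly, where $\tau=\min\{t,T-t\}$. Both rates are optimal in every dimension $d$. Unit time increments of the value function obey the same uniform bound. Cannarsa, Cheng, Mendico and Wang had obtained the rate $T^{-1/(d+2)}$ for time averages, under additional assumptions. Under those assumptions we show that the value function divided by $T$ converges at the rate $1/T$. Without reversibility we obtain the pointwise $L^2$ rate $\tau^{-1/4}$, and $1/4$ is the best exponent valid in all dimensions.

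\medskip
\noindent\textit{2020 Mathematics Subject Classification: 35Q89; 49N80; 35B40; 35F21; 37J51.}
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Mean Field Games (MFG), which go back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}, model equilibria among a continuum of small rational agents. Suppose that the agents move deterministically and must remain in the closure of a bounded domain $\Omega\subset\R^d$. Their value function and their distribution then formally solve
\begin{equation}\label{eq:MFG}
\begin{cases}
-\partial_t u^T+H(x,Du^T)=F(x,m^T(t)) & \text{in } (0,T)\times\Ob,\\
\partial_t m^T-\ddiv\big(m^TD_pH(x,Du^T)\big)=0 & \text{in } (0,T)\times\Ob,\\
m^T(0)=m_0,\qquad u^T(T,\cdot)=u^f,
\end{cases}
\end{equation}
where $H(x,p)=\sup_v\{-p\cdot v-L(x,v)\}$. Cannarsa and Capuani \cite{CC} defined and constructed mild solutions of \eqref{eq:MFG} by means of measures on curves. Their relation with the equations is studied in \cite{CCC}.

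This paper is about the turnpike property of \eqref{eq:MFG}. We ask whether the solution is close to the ergodic regime at \emph{each} time $t$ for which
\[
\tau=\tau_T(t):=\min\{t,T-t\}
\]
is large. For second-order monotone systems on the torus the answer is positive, with an exponential rate \cite{CLLP,Por,CP}. See \cite{CiP} for mildly non-monotone couplings, and \cite{Yan} for a polynomial estimate on $\R^d$ with common noise. Without diffusion, turnpike theorems are available under special structures: local couplings in one dimension \cite{MM}, displacement monotonicity \cite{CiM} or, for mean field control, second-order nondegeneracy conditions \cite{BCST}.

For first-order games with a nonlocal Lasry--Lions monotone coupling, the rates we know of concern time averages. They are due to Cardaliaguet \cite{Car} on the torus, and to Cannarsa, Cheng, Mendico and Wang on $\R^d$ \cite{CCMW1} and under state constraints \cite{CCMW}. Related long-time results can be found in \cite{CM,BK}. The main theorem of \cite{CCMW} (Theorem 5.5 there) involves a solution $(\bar\lambda,\bar u,\bar m)$ of the ergodic system
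\begin{equation}\label{eq:EMFG}
H(x,D\bar u)=F(x,\bar m)+\bar\lambda,\qquad \ddiv\big(\bar m D_pH(x,D\bar u)\big)=0\qquad\text{in }\Ob.
\end{equation}
It states that the two quantities
\begin{equation}\label{eq:averages}
\begin{split}
\mathcal U_T&:=\sup_{t\in[0,T]}\Big\|\frac{u^T(t,\cdot)}{T}+\bar\lambda\Big(1-\frac tT\Big)\Big\|_\infty,\\
\mathcal F_T&:=\frac1T\int_0^T\|F(\cdot,m^T(t))-F(\cdot,\bar m)\|_\infty\,dt
\end{split}
\end{equation}
are $O(T^{-1/(d+2)})$. The hypotheses are that $\partial\Omega$ is $C^2$, that $u^f$ is $C^1$, that $L$ is a reversible strict Tonelli Lagrangian, and that conditions (F1)--(F3), (A2) and (A3), recalled in Section \ref{sec:assumptions}, hold. At the end of their introduction, the authors of \cite{CCMW} suggest that a turnpike property should also hold, perhaps with a slower rate than in the second-order case.

We prove such a property and identify its rate. Let $\Omega$ be Lipschitz, and let $L$ be reversible and uniformly convex with bounded Hessian in $v$. Let $F$ be continuous and satisfy the $C^2$ bound (F1) and the coercive monotonicity condition (F3). Theorem \ref{thm:main} provides a bounded function $\omega$, vanishing at infinity and independent of $T$ and $m_0$, such that for every $t\in[0,T]$
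\begin{align}
\|F(\cdot,m^T(t))-F(\cdot,\bar m)\|_2&\le \omega(\tau)\,(1+\tau)^{-\frac12},\label{eq:L2}\\
\|F(\cdot,m^T(t))-F(\cdot,\bar m)\|_\infty&\le \omega(\tau)\,(1+\tau)^{-\frac2{d+4}},\label{eq:Linf}
\end{align}
and, for $t\le s\le\min\{t+1,T\}$,
\begin{equation}\label{eq:incr}
\|u^T(s,\cdot)-u^T(t,\cdot)-\bar\lambda(s-t)\|_\infty\le \omega(\tau)\,(1+\tau)^{-\frac2{d+4}}.
\end{equation}
Summing over time gives the theorem of \cite{CCMW} with a larger exponent and without (F2), (A2) and (A3). If (A3) is kept, the estimate for the value function improves to the optimal one (Theorem \ref{thm:bounded}):
\[
\mathcal U_T\le \frac CT .
\]
The rates \eqref{eq:L2} and \eqref{eq:Linf} are optimal in every dimension, even under all the hypotheses of \cite{CCMW}, since $\omega$ may tend to zero arbitrarily slowly (Proposition \ref{prop:sharp}).

Reversibility has a real effect on the pointwise rate. Without it, we prove
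\begin{equation}\label{eq:general}
\begin{split}
\|F(\cdot,m^T(t))-F(\cdot,\bar m)\|_2&\le C(1+\tau)^{-\frac14},\\
\|F(\cdot,m^T(t))-F(\cdot,\bar m)\|_\infty&\le C(1+\tau)^{-\frac1{d+4}},
\end{split}
\end{equation}
and no exponent larger than $1/4$ works in the first inequality for all $d$ (Proposition \ref{prop:nonrev}). By contrast, the time average of the $L^2$ norm is $O(T^{-1/2})$ whether or not $L$ is reversible.

The proof has two ingredients. One is a Lasry--Lions energy estimate, as in \cite{Car,CCMW}. It shows that the coupling is close to its ergodic value at most times. The other, Theorem \ref{thm:time}, shows that the coupling varies slowly, which excludes exceptional times. To obtain it we let the agents run along their own trajectories with a modified clock, an operation that never violates the constraint. Localized time translations have been used to prove Sobolev regularity in variational games with local couplings \cite{PS,GMST}. The resulting inequality is also analogous to the smoothing effect for second-order evolution equations with a monotone operator \cite{Bre}. Here, however, the game need not have a potential, and we need the precise dependence on the length of the time interval. The new device is a one-parameter family of clocks whose superposition has a symmetric kernel. The symmetry cancels all first-order terms and leaves exactly the monotonicity bracket.

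Section \ref{sec:prelim} fixes the setting, and Section \ref{sec:ergodic} treats the ergodic problem. The energy estimate and the time regularity are proved in Section \ref{sec:time}, and the turnpike estimates in Section \ref{sec:conv}. Section \ref{sec:sharp} and the appendix contain the examples.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
\begin{itemize}
\item $\Omega\subset\R^d$ is a bounded connected open set with Lipschitz boundary. We use two standard properties of such sets. First, any $x,y\in\Ob$ are joined in $\Ob$ by a curve of length at most $C_\Omega|x-y|$. In particular, they can be joined in any prescribed time $\geq 1$ with speed bounded in terms of $\Omega$. Second, there is a bounded open convex cone $Q$ with vertex $0$ such that each $x\in\Ob$ is the vertex of a congruent copy of $Q$ contained in $\Ob$.
\item $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the norms of $L^2(\Omega)$ and $C(\Ob)$. Open balls are written $B(x,r)$, and $\pi_1:\Ob\times\R^d\to\Ob$ is the projection.
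\item $\PP(X)$ is the set of Borel probability measures on $X$, and $\sharp$ denotes push-forward. The space $\PP(\Ob)$ is compact for the Kantorovich--Rubinstein distance $d_1$.
\item We write $\langle g,m\rangle=\int_{\Ob} g\,dm$, $F(m)=F(\cdot,m)$ and
\[
\GG(m,m'):=\langle F(m)-F(m'),m-m'\rangle .
\]
\item Curves are absolutely continuous and take values in $\Ob$. The set of curves on $[0,T]$ is $\Gamma$, with the uniform distance, and $e_t(\gamma)=\gamma(t)$.
\end{itemize}

\subsection{MFG with state constraints}
Throughout the paper $T\ge2$, $m_0\in\PP(\Ob)$, $u^f\in C(\Ob)$, and the following two conditions hold.
\begin{itemize}
\item[\textbf{(L)}] $L$, $D_vL$ and $D^2_{vv}L$ are continuous on $\Ob\times\R^d$, and $C_1^{-1}I\le D^2_{vv}L\le C_1I$ for some $C_1\ge1$.
\item[\textbf{(F0)}] $F$ is continuous on $\Ob\times\PP(\Ob)$ and monotone, that is, $\GG\ge0$.
\end{itemize}
Unless we say otherwise, $C$ denotes a positive constant that depends only on $L$, $F$ and $\Omega$. By (L), we have $C^{-1}|v|^2-C\le L(x,v)\le C(1+|v|^2)$.

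Condition (L) covers the \emph{strict Tonelli} Lagrangians of \cite{CCMW}. These are the functions $L\in C^2(\R^d\times\R^d)$ with $C_1^{-1}I\le D^2_{vv}L\le C_1I$ and $\|D^2_{vx}L\|\le C(1+|v|)$ for which $L$, $D_xL$ and $D_vL$ are bounded on $\{v=0\}$.

\begin{definition}[Mild solutions, \cite{CC}]
Given $\eta\in\PP(\Gamma)$ with $e_0\sharp\eta=m_0$, set $m^T(t)=m_t:=e_t\sharp\eta$ and
\begin{equation}\label{eq:value}
u^T(t,x):=\inf_{\gamma(t)=x}\Big\{\int_t^T\big(L(\gamma,\dot\gamma)+F(\gamma(s),m_s)\big)\,ds+u^f(\gamma(T))\Big\}.
\end{equation}
If $\eta$-almost every $\gamma$ is optimal for $u^T(0,\gamma(0))$, then $\eta$ is a \emph{constrained equilibrium} and $(u^T,m^T)$ is a \emph{mild solution} of \eqref{eq:MFG}.
\end{definition}

By \cite[Theorem 3.1]{CC}, mild solutions exist for all $T$ and $m_0$ when $\partial\Omega$ is $C^2$, $L$ is strict Tonelli, and $F$ and $u^f$ are continuous. This covers our examples. Our estimates apply to every mild solution.

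The map $t\mapsto m_t$ is continuous, and the infimum in \eqref{eq:value} is attained by Tonelli's theorem. We call a curve \emph{minimal on} $[a,b]\subset[0,T]$ if it minimizes $\int_a^b(L(\gamma,\dot\gamma)+F(\gamma(s),m_s))\,ds$ among curves with the same endpoints. An optimal curve in \eqref{eq:value} is minimal on each subinterval of $[t,T]$. Comparison with constant curves shows that
\[
K(t):=\int_\Gamma|\dot\gamma(t)|^2\,d\eta(\gamma)
\]
belongs to $L^1(0,T)$.

\section{Ergodic MFG with state constraints}\label{sec:ergodic}

\subsection{Assumptions}\label{sec:assumptions}
The following conditions are assumed only where they are mentioned. Apart from (R), the labels are those of \cite{CCMW}.
\begin{itemize}
\item[\textbf{(R)}] $D_vL(x,0)=0$ for all $x\in\Ob$.
\item[\textbf{(F1)}] The functions $F(m)$, $m\in\PP(\Ob)$, are defined on $\R^d$ and form a bounded subset of $C^2_b(\R^d)$.
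\item[\textbf{(F3)}] There is $C_F>0$ such that $\GG(m,m')\ge C_F\|F(m)-F(m')\|_2^2$ for all $m,m'$.
\item[\textbf{(A3)}] There is a Lipschitz map $\xi_*:(\PP(\Ob),d_1)\to\Ob$ such that, for every $m$, the point $\xi_*(m)$ minimizes $L(\cdot,0)+F(m)$ on $\Ob$. Moreover, the minimum value is $0$.
\end{itemize}
Condition (R) holds when $L$ is reversible, that is, when $L(x,v)=L(x,-v)$. It implies
\begin{equation}\label{eq:R}
\frac{|v|^2}{2C_1}\le L(x,v)-L(x,0)\le\frac{C_1}2|v|^2,\qquad |D_vL(x,v)|\le C_1|v| .
\end{equation}
Two further hypotheses of \cite{CCMW} play no part in our estimates, but our examples satisfy them.
\begin{itemize}
\item[\textbf{(F2)}] $m\mapsto F(x,m)$ is Lipschitz for $d_1$, uniformly in $x\in\R^d$.
\item[\textbf{(A2)}] For every $m$, the infimum of $L(\cdot,0)+F(m)$ over $\R^d$ is attained in $\Ob$.
\end{itemize}

\subsection{Existence of ergodic equilibria}
The function $\bar u$ in \eqref{eq:EMFG} does not enter our estimates. We therefore describe the ergodic regime through closed measures, in the spirit of \cite{Mane} and \cite{CM}. A measure $\mu\in\PP(\Ob\times\R^d)$ is \emph{closed} if $\int|v|^2d\mu<\infty$ and $\int D\varphi(x)\cdot v\,d\mu=0$ for all $\varphi\in C^1(\R^d)$. For $m\in\PP(\Ob)$ set
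\begin{equation}\label{eq:lambda}
-\lambda(m):=\inf_{\mu\text{ closed}}\int\big(L(x,v)+F(x,m)\big)\,d\mu .
\end{equation}
Each $\delta_{(x,0)}$ is closed, so $|\lambda(m)|\le C$.

\begin{definition}[Ergodic equilibria]
A pair $(\bar\lambda,\bar m)$ is an \emph{ergodic equilibrium} if $\bar\lambda=\lambda(\bar m)$ and $\bar m=\pi_1\sharp\bar\mu$ for some minimizer $\bar\mu$ of \eqref{eq:lambda} with $m=\bar m$.
\end{definition}

\begin{remark}\label{rem:static}
Under (R), inequality \eqref{eq:R} gives $-\lambda(m)=\min_{\Ob}(L(\cdot,0)+F(m))$. The minimizers in \eqref{eq:lambda} are then the measures $m'\otimes\delta_0$ with $m'$ supported in $\argmin_{\Ob}(L(\cdot,0)+F(m))$. Hence every solution $(\bar\lambda,\bar u,\bar m)$ of \eqref{eq:EMFG} in the sense of \cite[Definition 4.1]{CCMW} gives an ergodic equilibrium $(\bar\lambda,\bar m)$.
\end{remark}

The next result follows the pattern of \cite[Theorem 2.3]{Car}.

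\begin{proposition}[Existence and uniqueness]\label{prop:ergodic}
Ergodic equilibria exist. Under \textup{(F3)}, the number $\bar\lambda$ and the function $F(\bar m)$ on $\Ob$ are the same for all of them.
\end{proposition}

\begin{proof}
For $R$ large and independent of $m$, the infimum in \eqref{eq:lambda} can be restricted to the set $\mathcal C_R$ of closed measures with $\int|v|^2d\mu\le R$. This set is convex. It is weakly compact, because $|v|$ is uniformly integrable on it. The functional $\mu\mapsto\int L\,d\mu$ is lower semicontinuous, and $F$ is uniformly continuous. So the map sending $\mu\in\mathcal C_R$ to the set of minimizers in $\mathcal C_R$ for $m=\pi_1\sharp\mu$ has nonempty convex values and a closed graph. The Kakutani--Fan theorem gives a fixed point, hence an equilibrium.

Given two equilibria, test the minimality of each $\bar\mu_i$ against the other and add the two inequalities. This yields $\GG(\bar m_1,\bar m_2)\le0$. By (F3) we get $F(\bar m_1)=F(\bar m_2)$ on $\Ob$, and then $\lambda(\bar m_1)=\lambda(\bar m_2)$.
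\end{proof}

We fix an ergodic equilibrium $(\bar\lambda,\bar m)$ once and for all, and set
\[
\ell(x,v):=L(x,v)+F(x,\bar m)+\bar\lambda .
\]
Under (R), Remark \ref{rem:static} gives
\begin{equation}\label{eq:ellR}
\ell(x,v)\ge\ell(x,0)+\frac{|v|^2}{2C_1},\qquad \ell(x,0)\ge0 .
\end{equation}

\begin{lemma}\label{lem:stationary}
\begin{itemize}
\item[(i)] Every curve $\gamma:[a,b]\to\Ob$ satisfies $\int_a^b\ell(\gamma,\dot\gamma)\,dt\ge-C$.
\item[(ii)] There is $\bar\eta\in\PP(\Gamma)$ such that $e_t\sharp\bar\eta=\bar m$ for all $t$, and
\[
\int_\Gamma\int_a^b\ell(\gamma,\dot\gamma)\,dt\,d\bar\eta\le0\qquad\text{for all }[a,b]\subset[0,T].
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) We may assume $\dot\gamma\in L^2$. Extend $\gamma$ to a loop by an arc of duration one and bounded speed. The normalized occupation measure of the loop in $\Ob\times\R^d$ is closed, so the integral of $\ell$ along the loop is nonnegative.

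(ii) Disintegrate $\bar\mu$ with respect to $\bar m$, and let $V(x)=\int v\,d\bar\mu_x(v)$. Then $V\in L^2(\bar m)$ and $\ddiv(\bar mV)=0$ in $\R^d$. By Jensen's inequality,
\[
\int\ell(x,V(x))\,d\bar m\le\int\ell\,d\bar\mu=0 .
\]
The superposition principle \cite[Theorem 8.2.1]{AGS} applies to any weakly continuous curve in $\PP(\R^d)$ that solves the continuity equation with a velocity field square integrable along it. It states that this curve consists of the time marginals of a probability measure on integral curves of the field. Apply it to the constant solution $\bar m$ with velocity $V$. Almost every integral curve lies in $\Ob$ at all rational times, hence at all times. The resulting measure is $\bar\eta$.
\end{proof}

\section{Time regularity of mild solutions}\label{sec:time}

In this section and the next, $(u^T,m^T)$ is a mild solution with equilibrium $\eta$, and
\[
f_t:=F(m_t)-F(\bar m).
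\]
Thus $\|f_t\|_\infty\le C$. The running cost of the agents differs from $\ell+f_t$ by the constant $\bar\lambda$.

\subsection{Energy estimate}
The following version of \cite[Lemma 5.3]{CCMW} requires no assumption on the minimizers of $L(\cdot,0)+F(m)$. It also keeps track of the kinetic energy.

\begin{lemma}[Energy estimate]\label{lem:energy}
Let $[a,b]\subset[0,T]$ with $b-a\ge2$. Every curve that is minimal on $[a,b]$ satisfies
\begin{equation}\label{eq:minimal}
\int_a^b\big(\ell(\gamma,\dot\gamma)+f_t(\gamma(t))\big)\,dt\le C+\int_a^b\langle f_t,\bar m\rangle\,dt .
\end{equation}
Moreover,
\begin{equation}\label{eq:energy}
\int_0^T\GG(m_t,\bar m)\,dt\le C,\qquad \int_a^bK(t)\,dt\le C(b-a).
\end{equation}
If \textup{(R)} holds, then also
\begin{equation}\label{eq:kinetic}
\int_0^T\big(K(t)+\langle\ell(\cdot,0),m_t\rangle\big)\,dt\le C .
\end{equation}
\end{lemma}

\begin{proof}
Let $\bar\gamma\in\Gamma$. Compare $\gamma$ with the curve that goes from $\gamma(a)$ to $\bar\gamma(a+1)$ with bounded speed, follows $\bar\gamma$ on $[a+1,b-1]$, and then goes to $\gamma(b)$ with bounded speed. This shows that the left-hand side of \eqref{eq:minimal} is at most
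\[
C+\int_{a+1}^{b-1}\big(\ell(\bar\gamma,\dot{\bar\gamma})+f_t(\bar\gamma(t))\big)\,dt .
\]
Integrating in $\bar\gamma$ against the measure $\bar\eta$ of Lemma \ref{lem:stationary} proves \eqref{eq:minimal}. Integrating \eqref{eq:minimal} against $\eta$ gives
\[
\int_a^b\GG(m_t,\bar m)\,dt+\int_\Gamma\int_a^b\ell(\gamma,\dot\gamma)\,dt\,d\eta\le C .
\]
The first bound in \eqref{eq:energy} now follows from Lemma \ref{lem:stationary}(i). Since $\GG\geq0$, the second follows from $\ell\ge C^{-1}|v|^2-C$, and \eqref{eq:kinetic} follows from \eqref{eq:ellR}.
\end{proof}

\subsection{Comparison of different times}
The next inequality is the core of the paper. Its constant does not depend on $F$, on $\Omega$ or on the dimension.

\begin{theorem}[Time regularity]\label{thm:time}
For all $[a,b]\subset[0,T]$ and $h>0$,
\begin{equation}\label{eq:time}
\iint_{\substack{a<t<s<b\\ s-t<h}}(t-a)^2(b-s)^2\,\GG(m_t,m_s)\,dt\,ds\le4C_1h^3(b-a)^2\int_a^bK(t)\,dt .
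\end{equation}
\end{theorem}

\begin{proof}
Only minimality on $[a,b]$ will be used, so we translate time and take $a=0$.

\smallskip
\noindent\textbf{I. One change of clock.}
Let $\mathsf e(x,v)=D_vL(x,v)\cdot v-L(x,v)$ and $E(t)=\int_\Gamma \mathsf e(\gamma(t),\dot\gamma(t))\,d\eta$. Since $|\mathsf e|\le C(1+|v|^2)$, the function $E$ is integrable. We choose finite Borel representatives of $E$ and $K$. By (L) and Taylor's formula,
\[
L(x,\sigma v)\le\sigma L(x,v)+(\sigma-1)\,\mathsf e(x,v)+\frac{C_1}2(\sigma-1)^2|v|^2\qquad(\sigma\in\R).
\]
Let $\theta$ be an increasing bi-Lipschitz map of $[0,b]$ onto itself. Apply this inequality with $x=\gamma(\theta(t))$, $v=\dot\gamma(\theta(t))$ and $\sigma=\theta'(t)$, and integrate in $t$ and $\gamma$. After a change of variables in the terms containing the factor $\theta'$, we obtain
\begin{multline*}
\int_\Gamma\int_0^b\big(L(\gamma\circ\theta,(\gamma\circ\theta)')-L(\gamma,\dot\gamma)\big)\,dt\,d\eta\\
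\le\int_0^b\big(E(t)-E(\theta(t))\big)\,dt+\frac{C_1}2\int_0^b(\theta'(t)-1)^2K(\theta(t))\,dt .
\end{multline*}
The curves $\gamma$ and $\gamma\circ\theta$ have the same endpoints. By minimality, the left-hand side is at least $\int_0^b\langle F(m_t),m_t-m_{\theta(t)}\rangle\,dt$. Setting
\[
R(t,s):=\langle F(m_t),m_t-m_s\rangle+E(s)-E(t),
\]
we have proved
\begin{equation}\label{eq:oneclock}
\int_0^bR(t,\theta(t))\,dt\le\frac{C_1}2\int_0^b(\theta'(t)-1)^2K(\theta(t))\,dt .
\end{equation}
Observe that $R$ is integrable on $[0,b]^2$ and that
\begin{equation}\label{eq:symm}
R(t,t)=0,\qquad R(t,s)+R(s,t)=\GG(m_t,m_s).
\end{equation}

\smallskip
\noindent\textbf{II. A family of delayed clocks.}
For $q>0$ and $0\le t<b$ define
\[
\sigma_q(t):=\Big((t-h)_+^3+\frac{3q}{(b-t)^2}\Big)^{1/3},\qquad\theta_q(t):=\min\{t,\sigma_q(t)\},
\]
and put $\theta_q(b)=b$. The function $\sigma_q$ is $C^1$ and positive on $[0,b)$, has positive derivative, and tends to $+\infty$ at $b$. Hence $\theta_q$ is the identity near $0$ and near $b$, and it is admissible in \eqref{eq:oneclock}. Both integrands in \eqref{eq:oneclock} vanish almost everywhere on $\{t:\theta_q(t)=t\}$.

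Fix $t\in(0,b)$ and write $r=(t-h)_+$. The map $q\mapsto s=\sigma_q(t)$ is a diffeomorphism from $\{q>0:\theta_q(t)<t\}$ onto $(r,t)$, with
\begin{equation}\label{eq:jac}
dq=s^2(b-t)^2\,ds .
\end{equation}
For these values of $q$, differentiating $\sigma_q^3$ with respect to $t$ gives
\[
\theta_q'(t)-1=\frac{2(s^3-r^3)}{3s^2(b-t)}-\frac{s^2-r^2}{s^2}.
\]
Since $0<s-r\le h$, the first fraction lies in $[0,2h/(b-t)]$ and the second lies in $[0,2h/s]$. Therefore
\begin{equation}\label{eq:slope}
s^2(b-t)^2(\theta_q'(t)-1)^2\le4h^2b^2 .
\end{equation}
Now take $\theta=\theta_q$ in \eqref{eq:oneclock} and integrate over $q\in(0,\infty)$. Fubini's theorem applies by \eqref{eq:jac} and the integrability of $R$. Using \eqref{eq:jac} and \eqref{eq:slope}, we get
\begin{equation}\label{eq:delayed}
\begin{split}
\iint_{\substack{0<s<t<b\\ t-s<h}}s^2(b-t)^2R(t,s)\,ds\,dt
&\le2C_1h^2b^2\iint_{\substack{0<s<t<b\\ t-s<h}}K(s)\,ds\,dt\\
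&\le2C_1h^3b^2\int_0^bK(s)\,ds .
\end{split}
\end{equation}

\smallskip
\noindent\textbf{III. Symmetrization.}
The advanced clocks $t\mapsto b-\theta_q(b-t)$ are also admissible in \eqref{eq:oneclock}. For them, \eqref{eq:jac} and \eqref{eq:slope} hold with $(t,s)$ replaced by $(b-t,b-s)$. Hence
\begin{equation}\label{eq:advanced}
\iint_{\substack{0<t<s<b\\ s-t<h}}t^2(b-s)^2R(t,s)\,ds\,dt\le2C_1h^3b^2\int_0^bK(s)\,ds .
\end{equation}
Exchange the names of $t$ and $s$ in \eqref{eq:delayed}. The domain and the weight then coincide with those in \eqref{eq:advanced}. Adding the two inequalities and using \eqref{eq:symm} proves \eqref{eq:time}.
\end{proof}

\subsection{Oscillation estimates}
To treat several norms at once, we consider a continuous pseudometric $\dd$ on $\PP(\Ob)$ and an exponent $p\ge1$ such that
\begin{equation}\label{eq:Mp}
\dd(m,m')^p\le\GG(m,m')\qquad\text{for all }m,m'\in\PP(\Ob).
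\end{equation}
Constants may now depend on $p$ as well. For an interval $J$, put $\osc_J=\sup_{r,s\in J}\dd(m_r,m_s)$. For $t\in[0,T]$ and $\tau=\tau_T(t)$, put
\[
I_t:=[t-\tau/2,\,t+\tau/2].
\]

\begin{proposition}[Oscillation estimate]\label{prop:osc}
Assume \eqref{eq:Mp}, and let $\tau=\tau_T(t)\ge1$. Let $J^1,\dots,J^N\subset I_t$ be closed intervals of length $h$ with disjoint interiors. Then
\[
\sum_{j=1}^N(\osc_{J^j})^p\le C\,\frac h\tau .
\]
If \textup{(R)} holds, the right-hand side can be replaced by $Ch/\tau^2$.
\end{proposition}

\begin{proof}
Let $\Lambda=\tau^{-2}\int_{t-\tau}^{t+\tau}K(s)\,ds$. By Lemma \ref{lem:energy}, $\Lambda\le C/\tau$ in general and $\Lambda\le C/\tau^2$ under (R). For $k\geq0$ set
\[
G_{j,k}:=\iint_{\substack{r,s\in J^j\\|r-s|<2^{-k}h}}\GG(m_r,m_s)\,dr\,ds .
\]
Apply Theorem \ref{thm:time} on $[t-\tau,t+\tau]$, with $2^{-k}h$ in place of $h$. The weight is at least $\tau^4/16$ on $I_t\times I_t$, and $\GG$ is symmetric and nonnegative. So $\sum_jG_{j,k}\le C8^{-k}h^3\Lambda$.

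We conclude by Campanato's chaining argument. Given $r\in J^j$, choose closed intervals $J^j=J_0\supset J_1\supset\cdots$ containing $r$, with $|J_k|=2^{-k}h$. Let $D_k(r)$ be the mean of $s\mapsto\dd(m_r,m_s)$ over $J_k$. By continuity, $D_k(r)\to0$. The triangle inequality and Jensen's inequality give
\[
D_k(r)-D_{k+1}(r)\le\frac2{|J_k|^2}\iint_{J_k\times J_k}\dd(m_s,m_{s'})\,ds\,ds'\le2\big(4^kh^{-2}G_{j,k}\big)^{1/p}.
\]
Since $\dd(m_r,m_{r'})\le D_0(r)+D_0(r')$, it follows that $\osc_{J^j}\le4\sum_k(4^kh^{-2}G_{j,k})^{1/p}$. By Minkowski's inequality,
\[
\Big(\sum_j(\osc_{J^j})^p\Big)^{1/p}\le C\sum_{k\ge0}(2^{-k}h\Lambda)^{1/p}\le C(h\Lambda)^{1/p}.\qedhere
\]
\end{proof}

\section{Convergence of mild solutions}\label{sec:conv}

\subsection{The turnpike property}
We begin with an estimate that requires no smoothness of $F$.

\begin{proposition}\label{prop:abstract}
Assume \eqref{eq:Mp}. Then, for every $t\in[0,T]$ and with $\tau=\tau_T(t)$,
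\[
\dd(m_t,\bar m)\le C(1+\tau)^{-\frac1{2p}} .
\]
If \textup{(R)} holds, then $\dd(m_t,\bar m)\le C(1+\tau)^{-1/p}$.
\end{proposition}

\begin{proof}
Since $\GG$ is bounded, we may assume $\tau\ge1$. Let $0<h\le\tau/2$. By \eqref{eq:energy}, some $s\in[t,t+h]$ satisfies $\dd(m_s,\bar m)^p\le C/h$. Thus
\[
\dd(m_t,\bar m)\le Ch^{-1/p}+\osc_{[t,t+h]} .
\]
Apply Proposition \ref{prop:osc}, with $h=\sqrt\tau/2$ in general and with $h=\tau/2$ under (R).
\end{proof}

The following Gagliardo--Nirenberg inequality uses both derivatives provided by (F1).

\begin{lemma}[Interpolation]\label{lem:interp}
Assume \textup{(F1)}. Then $g=F(m)-F(m')$ satisfies $\|g\|_\infty\le C\|g\|_2^{4/(d+4)}$ for all $m,m'\in\PP(\Ob)$.
\end{lemma}

\begin{proof}
We may assume $0<\|g\|_2\le1$. Let $x\in\Ob$, and let $Q'$ be a cone congruent to $Q$, with vertex $0$, such that $x+Q'\subset\Ob$. Let $P$ be the first-order Taylor polynomial of $g$ at $x$. All norms on the space of affine functions are equivalent. So, by scaling, for $0<r\le1$
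\[
|g(x)|=|P(x)|\le Cr^{-d/2}\|P\|_{L^2(x+rQ')}\le Cr^{-d/2}\|g\|_2+Cr^2 .
\]
Take $r=\|g\|_2^{2/(d+4)}$.
\end{proof}

Consequently, under (F1) and (F3), condition \eqref{eq:Mp} holds for a small $c>0$ in both of the following cases:
\begin{equation}\label{eq:choices}
\begin{aligned}
\dd(m,m')&=c\,\|F(m)-F(m')\|_2,& p&=2;\\
\dd(m,m')&=c\,\|F(m)-F(m')\|_\infty,& p&=(d+4)/2.
\end{aligned}
\end{equation}
The next lemma is what turns $O$ into $o$.

\begin{lemma}[Vanishing of the interior energy]\label{lem:small}
Assume \textup{(R)}, \textup{(F1)} and \textup{(F3)}. For each $\eps>0$ there is $\tau_\eps$, depending only on $\eps$, $L$, $F$ and $\Omega$, such that
\[
\int_{I_t}\|f_s\|_2^2\,ds\le C\eps\qquad\text{whenever }\tau_T(t)\ge\tau_\eps .
\]
\end{lemma}

\begin{proof}
Let $\Phi(x,y)$ be the Ma\~n\'e potential, that is, the infimum of $\int\ell(\gamma,\dot\gamma)$ over curves of any duration from $x$ to $y$. It satisfies the triangle inequality. By \eqref{eq:ellR}, and by using curves of unit speed, $0\le\Phi(x,y)\le C|x-y|$. Fix almost optimal curves between the points of a finite $\eps$-net of $\Ob$. We obtain $S_\eps>0$ such that any $x,y\in\Ob$ can be joined in time at most $S_\eps$ with $\int\ell\le\Phi(x,y)+C\eps$.

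The function $Z(m)=\GG(m,\bar m)+\langle\ell(\cdot,0),m\rangle$ is continuous on $\PP(\Ob)$, and both of its terms are nonnegative. Let $\tau=\tau_T(t)$ and $a=t-\tau/2$. By Lemma \ref{lem:energy}, there is $b\in[t+\tau/2,t+3\tau/4]$ with $Z(m_b)\le C/\tau$. By compactness, if $\tau$ is large there is $\hat m$ with $Z(\hat m)=0$ and $d_1(m_b,\hat m)\le\eps$. Then $\ell(z,0)=0$ on the support of $\hat m$, and $F(\hat m)=F(\bar m)$ on $\Ob$ by (F3).

Let $M=\sup_{s\in[a,b]}\|f_s\|_\infty$. On $[a,b]$ we have $\tau_T(s)\ge\tau/4$. By Proposition \ref{prop:abstract} and \eqref{eq:choices}, we may take $\tau$ so large that $S_\eps M\le\eps$ and $b-a\ge2S_\eps$.

Let $\gamma$ be minimal on $[a,b]$, and let $z$ be in the support of $\hat m$. Compare $\gamma$ with the curve that goes from $\gamma(a)$ to $z$, rests at $z$, and then goes to $\gamma(b)$, both transfers being as in the first paragraph. The integral of $\ell$ along this curve is at most
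\[
\Phi(\gamma(a),z)+\Phi(z,\gamma(b))+C\eps\le\int_a^b\ell(\gamma,\dot\gamma)\,ds+C|z-\gamma(b)|+C\eps .
\]
The integral of $f_s$ along it is at most $\int_a^bf_s(z)\,ds+4S_\eps M$. By minimality,
\[
\int_a^b\big(f_s(\gamma(s))-f_s(z)\big)\,ds\le C|z-\gamma(b)|+C\eps .
\]
Gluing $\eta$ to an optimal plan between $m_b$ and $\hat m$ gives a coupling of $\eta$ and $\hat m$ under which $|z-\gamma(b)|$ has mean $d_1(m_b,\hat m)$. Integrate the last inequality against this coupling. Since $f_s=F(m_s)-F(\hat m)$, we find $\int_a^b\GG(m_s,\hat m)\,ds\le C\eps$. The claim follows from (F3).
\end{proof}

\begin{theorem}[Turnpike property]\label{thm:main}
Assume \textup{(L)}, \textup{(F0)}, \textup{(F1)} and \textup{(F3)}. Let $(\bar\lambda,\bar m)$ be an ergodic equilibrium. The following statements hold for every $T\ge2$, every mild solution $(u^T,m^T)$ of \eqref{eq:MFG} and every $t\in[0,T]$, with $\tau=\min\{t,T-t\}$.
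\begin{itemize}
\item[(i)] The estimates \eqref{eq:general} hold, with $C$ depending only on $L$, $F$ and $\Omega$.
\item[(ii)] Assume also \textup{(R)}. There is a nonincreasing function $\omega:[0,\infty)\to[0,\infty)$, vanishing at infinity and depending only on $L$, $F$ and $\Omega$, such that
\begin{align*}
\|F(\cdot,m^T(t))-F(\cdot,\bar m)\|_2&\le \omega(\tau)\,(1+\tau)^{-\frac12},\\
\|F(\cdot,m^T(t))-F(\cdot,\bar m)\|_\infty&\le \omega(\tau)\,(1+\tau)^{-\frac2{d+4}}.
\end{align*}
\item[(iii)] Assume also \textup{(R)}. With such a function $\omega$, now depending on $\|u^f\|_\infty$ as well, we have for $t\le s\le\min\{t+1,T\}$
\[
\|u^T(s,\cdot)-u^T(t,\cdot)-\bar\lambda(s-t)\|_\infty\le \omega(\tau)\,(1+\tau)^{-\frac2{d+4}}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
By Proposition \ref{prop:ergodic}, the statements do not depend on the choice of $(\bar\lambda,\bar m)$. Proposition \ref{prop:abstract} and \eqref{eq:choices} give (i). They also give (ii) with a constant in place of $\omega$.

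To complete (ii), let $\eps\in(0,1)$, $\tau\ge\max\{1,\tau_\eps\}$ and $h=\sqrt\eps\,\tau/2$. By Lemma \ref{lem:small}, some $s\in[t,t+h]$ satisfies $\|f_s\|_2^2\le C\eps/h$. By Proposition \ref{prop:osc} with $p=2$,
\[
\|f_t\|_2\le C(\eps/h)^{1/2}+C(h/\tau^2)^{1/2}\le C\eps^{1/4}\tau^{-1/2}.
\]
Hence $\tau^{1/2}\|f_t\|_2\to0$ as $\tau\to\infty$, uniformly over all mild solutions. This is the first inequality in (ii). The second follows from Lemma \ref{lem:interp}, after enlarging $\omega$.

We turn to (iii). The function $w(t,x)=u^T(t,x)+\bar\lambda(T-t)$ is the value function for the running cost $\ell+f_s$ and the terminal cost $u^f$. It suffices to bound $w(t_2,x)-w(t_1,x)$ from above for all $t_1,t_2\in[t,t+1]\cap[0,T]$, taken in either order. Let $\gamma$ be optimal for $w(t_1,x)$.

First we check that this difference is bounded. If $T-t\le2$, then $|w(t_i,x)|\le C+\|u^f\|_\infty$. Otherwise, start from $x$ at time $t_2$, reach $\gamma(t+2)$ at time $t+2$ with bounded speed, and then follow $\gamma$. Since the running cost is bounded below, this gives $w(t_2,x)-w(t_1,x)\le C$.

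We may therefore assume that $\tau$ is so large that $N:=\lceil\tau^{2/(d+3)}\rceil$ satisfies $3\le N\le\tau/2$. Put $b=t+N$ and $M=\sup_{s\in I_t}\|f_s\|_\infty$. Let $\vartheta$ be the increasing affine map of $[t_1,b]$ onto $[t_2,b]$, and let $\kappa$ be its slope. Then
\[
|\kappa-1|\le\frac1{N-1}\le\frac12,\qquad|\vartheta(s)-s|\le1 .
\]
Use $\gamma\circ\vartheta^{-1}$ on $[t_2,b]$, followed by $\gamma$ on $[b,T]$, as a competitor for $w(t_2,x)$. This gives
\begin{multline*}
w(t_2,x)-w(t_1,x)\le\underbrace{\int_{t_1}^b\big(\kappa\,\ell(\gamma,\dot\gamma/\kappa)-\ell(\gamma,\dot\gamma)\big)\,ds}_{\mathbf A}\\
+\underbrace{\int_{t_1}^b\big(\kappa f_{\vartheta(s)}(\gamma(s))-f_s(\gamma(s))\big)\,ds}_{\mathbf B}.
\end{multline*}
By \eqref{eq:R} and \eqref{eq:ellR}, the integrand of $\mathbf A$ is at most $C|\kappa-1|\,\ell(\gamma,\dot\gamma)$. By \eqref{eq:minimal}, we have $\int_{t_1}^b\ell(\gamma,\dot\gamma)\,ds\le C+2NM$. Hence $\mathbf A\le C/N+CM$.

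For $\mathbf B$, use the second choice in \eqref{eq:choices} and the intervals $J^j=[t+j-1,t+j]$, $1\le j\le N$. The times $s$ and $\vartheta(s)$ lie in the same interval or in adjacent ones. H\"older's inequality and Proposition \ref{prop:osc} give
\[
\mathbf B\le CM+C\sum_{j=1}^N\osc_{J^j}\le CM+CN^{1-1/p}\tau^{-2/p}.
\]
Since $2p-1=d+3$, we have $N^{2p-1}\le C\tau^2$, so the last term is at most $C/N$. Altogether,
\[
w(t_2,x)-w(t_1,x)\le CM+C\tau^{-\frac2{d+3}} .
\]
By (ii), $M\le C\omega(\tau/2)\tau^{-2/(d+4)}$. Both terms are thus $o(\tau^{-2/(d+4)})$, which proves (iii).
\end{proof}

\begin{remark}
Proposition \ref{prop:abstract} gives more when $F$ is more coercive. Assume (R). If $\GG\ge c\,d_1^p$ for some $c>0$ and $p\geq1$, the distribution itself satisfies $d_1(m^T(t),\bar m)\le C(1+\tau)^{-1/p}$. If (F3) holds together with
\[
\|F(m)-F(m')\|_\infty\le C\|F(m)-F(m')\|_2,
\]
then $\|f_t\|_\infty\le C(1+\tau)^{-1/2}$. An inequality of the latter type is used in the arXiv version of \cite{Car} to derive the averaged rate $T^{-1/2}$ on the torus. By Proposition \ref{prop:sharp} below, it does not follow from (F1)--(F3).
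\end{remark}

\subsection{Time averages}
We now return to the quantities \eqref{eq:averages}.

\begin{corollary}\label{cor:averages}
Assume \textup{(R)}, \textup{(F1)} and \textup{(F3)}. Then $\mathcal U_T+\mathcal F_T=o(T^{-2/(d+4)})$ as $T\to\infty$, uniformly in $m_0$.
\end{corollary}

\begin{proof}
Let $\alpha=2/(d+4)<1$. Since $\omega$ is bounded and vanishes at infinity, $\int_0^T\omega(r)(1+r)^{-\alpha}dr=o(T^{1-\alpha})$. For $\mathcal F_T$, integrate Theorem \ref{thm:main}(ii). For $\mathcal U_T$, add up the increments in Theorem \ref{thm:main}(iii) from $t$ to $T$, and use $u^T(T,\cdot)=u^f$.
\end{proof}

\begin{theorem}[Bounded deviation of the value function]\label{thm:bounded}
Assume \textup{(L)}, \textup{(F0)} and \textup{(R)}. Suppose that $m\mapsto\argmin_{\Ob}(L(\cdot,0)+F(m))$ has a Lipschitz selection $\xi_*$. Then every mild solution satisfies
\[
\Big|u^T(t,x)+\int_t^T\lambda(m^T(s))\,ds\Big|\le C\big(1+\operatorname{Lip}(\xi_*)^2\big)+\|u^f\|_\infty
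\]
on $[0,T]\times\Ob$. In particular, if \textup{(A3)} holds, then $\mathcal U_T=O(1/T)$, uniformly in $m_0$.
\end{theorem}

\begin{proof}
By Remark \ref{rem:static}, $L(x,v)+F(x,m_s)\ge-\lambda(m_s)$. This gives the lower bound. For the upper bound we may assume $T-t\ge1$, since otherwise a constant curve suffices.

For $s<s'$ we have $d_1(m_s,m_{s'})\le\int_s^{s'}K(r)^{1/2}\,dr$. So $\xi(s):=\xi_*(m_s)$ is an absolutely continuous curve in $\Ob$, and $|\dot\xi|^2\le\operatorname{Lip}(\xi_*)^2K$ almost everywhere. By \eqref{eq:R},
\[
L(\xi,\dot\xi)+F(\xi(s),m_s)\le-\lambda(m_s)+\frac{C_1}2\operatorname{Lip}(\xi_*)^2K(s).
\]
In \eqref{eq:value}, go from $x$ to $\xi(t+1)$ in unit time with bounded speed, and then follow $\xi$. The upper bound follows from \eqref{eq:kinetic}. Under (A3) we have $\lambda\equiv0$, so $\bar\lambda=0$ and $u^T$ is bounded independently of $T$.
\end{proof}

\begin{remark}
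The rate $1/T$ cannot be improved, because $\mathcal U_T\ge\|u^f\|_\infty/T$. The comparison curve $\xi$ comes from the proof of \cite[Lemma 5.3]{CCMW}, where its running cost is taken to be zero. That cost contains a kinetic term, which \eqref{eq:kinetic} controls.
\end{remark}

\section{Optimality of the rates}\label{sec:sharp}

In both examples, $\zeta\in C_c^\infty((-2,2))$ satisfies $0\le\zeta\le1$ and $\zeta=1$ on $[-1,1]$, and $\rho_n=2^{-n}/10$ for $n\ge1$. The data, including $m_0$, do not depend on the horizon.

\begin{proposition}[Reversible case]\label{prop:sharp}
Let $d\ge1$, and let $\omega:[0,\infty)\to(0,\infty)$ vanish at infinity. There are a ball $\Omega$, a reversible strict Tonelli Lagrangian $L$, a coupling $F$, a measure $m_0$ and horizons $T_n\to\infty$ with the following properties. Conditions \textup{(F0)--(F3)}, \textup{(A2)} and \textup{(A3)} hold. For $u^f=0$ and $n$ large, every mild solution with horizon $T_n$ satisfies, for all $t\in[0,T_n]$,
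\[
\|f_t\|_2\ge n\,\omega(T_n/2)\,T_n^{-\frac12},\qquad\|f_t\|_\infty\ge n\,\omega(T_n/2)\,T_n^{-\frac2{d+4}} .
\]
\end{proposition}

\begin{proof}
\textbf{I. The data.} Choose $T_n\to\infty$ such that $T_n\geq 2$,
\[
\omega(T_n/2)\le\rho_n^4\qquad\text{and}\qquad r_n:=(\rho_n^2/T_n)^{1/(d+4)}\le\rho_n .
\]
Let $\Omega=B(0,4)$, fix a unit vector $\mathbf e$, and put $x_n=2^{-n}\mathbf e$ and $y_n=x_n+2\mathbf e$. The functions
\[
\alpha_n(x)=\zeta(|x-x_n|/\rho_n),\qquad\beta_n(x)=\zeta(|x-y_n|/r_n)
\]
have pairwise disjoint supports. Let $W_0\in C_c^\infty(\R^d)$ be nonnegative, equal to $0$ on $B(0,1)$, and equal to $1$ on $B(2\mathbf e,3/4)$. The latter ball contains the supports of all the $\beta_n$. Define
\[
L(x,v)=\tfrac12|v|^2+W(x),\qquad W(x)=W_0(x)+\sum_n\rho_n|x-x_n|^2\alpha_n(x).
\]
With $P_n=\langle\alpha_n,m\rangle$ and $Q_n=\langle\beta_n,m\rangle$, define
\[
F(m)=\sum_n\rho_n\Big[\big(r_n^{d+4}P_n+r_n^2Q_n\big)\alpha_n+r_n^2(Q_n-P_n)\beta_n\Big].
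\]
Finally, let $m_0=\sum_n2^{-n}\delta_{x_n}$.

\smallskip
\noindent\textbf{II. The assumptions.} The $n$th terms of the series for $W$ and $F(m)$ have $C^2$ norm $O(\rho_n)$. So $L$ is strict Tonelli and (F1) holds. The $n$th term of $F$ is $O(\rho_n)$-Lipschitz in $m$, which gives (F2). If $p_n$ and $q_n$ denote the increments of $P_n$ and $Q_n$ between $m'$ and $m$, the cross terms cancel and
\[
\GG(m,m')=\sum_n\rho_n\big(r_n^{d+4}p_n^2+r_n^2q_n^2\big).
\]
Since $\|\beta_n\|_2^2\le Cr_n^d$ and the supports are disjoint,
\begin{align*}
\|F(m)-F(m')\|_2^2&\le C\sum_n\rho_n^2\big(r_n^{2d+8}p_n^2+r_n^4q_n^2+r_n^{d+4}(p_n^2+q_n^2)\big)\\
&\le C\,\GG(m,m').
\end{align*}
This proves (F0) and (F3). For every $m$, the function $W+F(m)$ is nonnegative on $\R^d$. It vanishes at $0$ and on each sphere $\partial B(x_n,2\rho_n)$. Hence (A2) and (A3) hold with $\xi_*\equiv0$. We may take $\bar m=\delta_0$, and then $F(\bar m)=0$.

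\smallskip
\noindent\textbf{III. The equilibria.} An optimal curve that reaches a sphere $\partial B(x_k,2\rho_k)$ stops there, because resting costs nothing and any motion has positive cost. So optimal curves starting at $x_k$ remain in $\overline B(x_k,2\rho_k)$. In particular, $\langle\beta_n,m_t\rangle=0$ for all $n$ and $t$.

Let $T=T_n$. Resting at $x_n$ then costs at most $T_n\rho_nr_n^{d+4}=\rho_n^3$. On the other hand, $F\ge0$ on $B(0,1)$ and $L\ge\sqrt{2W}\,|v|$. So a curve that starts at $x_n$ and leaves $B(x_n,\rho_n)$ costs at least
\[
\sqrt{2\rho_n}\int_0^{\rho_n}s\,ds>\rho_n^3 .
\]
Thus the mass that starts at $x_n$ stays where $\alpha_n=1$, and $\langle\alpha_n,m_t\rangle\ge2^{-n}\ge\rho_n$. It follows that $|f_t|\ge\rho_n^2r_n^2$ on $B(y_n,r_n)$. By the definition of $r_n$,
\[
\|f_t\|_\infty\ge\rho_n^3\,T_n^{-\frac2{d+4}},\qquad\|f_t\|_2\ge|B(0,1)|^{1/2}\rho_n^3\,T_n^{-\frac12}.
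\]
Since $\omega(T_n/2)\le\rho_n^4$ and $n\rho_n\to0$, the proof is complete.
\end{proof}

Taking $t=T_n/2$ shows that no prescribed function $\omega$ works in Theorem \ref{thm:main}(ii) for all data, even up to a multiplicative constant.

Without (R), the energy estimate \eqref{eq:energy} and (F3) still give
\[
\frac1T\int_0^T\|f_t\|_2\,dt\le CT^{-1/2}.
\]
The next result, proved in Appendix \ref{app}, shows that the corresponding pointwise bound can fail.

\begin{proposition}[Non-reversible case]\label{prop:nonrev}
Let $\kappa>1/4$. There are a dimension $d$, a ball $\Omega\subset\R^d$, a strict Tonelli Lagrangian $L$, a coupling $F$, a measure $m_0$ and horizons $T_n\to\infty$ with the following properties. Conditions \textup{(F0)--(F3)}, \textup{(A2)} and \textup{(A3)} hold. For $u^f=0$ and $n$ large, every mild solution with horizon $T_n$ satisfies
\[
\max_{T_n/4\le t\le3T_n/4}\|f_t\|_2\ge n\,T_n^{-\kappa}.
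\]
\end{proposition}

\begin{remark}
We do not claim that the exponents in Theorem \ref{thm:main}(i) are optimal in a fixed dimension, nor that the exponent in Theorem \ref{thm:main}(iii) is optimal.
\end{remark}

\appendix

\section{Proof of Proposition \ref{prop:nonrev}}\label{app}

The idea is to carry a group of agents along a very long periodic orbit. The orbit crosses a region of interaction during a short part of its period, and avoiding or rescheduling the crossing costs more than it saves.

\smallskip
\noindent\textbf{I. The data.} Fix an integer $k\ge4$ with $\frac14+\frac1{2k}<\kappa$, and let $d=4k+3$. Write the points of $\R^d=\mathbb C^{2k+1}\times\R$ as $x=(z_0,\dots,z_{2k},y)$, with $z_j=|z_j|e^{i\theta_j}$. Let $\Omega=B(0,d)$. Constants in this proof depend only on $k$ and $\zeta$. Put
\[
N_n=\rho_n^{-n}\in\mathbb N,\qquad T_n=2\pi N_n^{2k},\qquad\eps_n=N_n^{-(k+2)/2},
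\]
and introduce the cut-off functions
\[
\chi_n(y)=\zeta\Big(\frac{y-2^{-n}}{\rho_n}\Big),\qquad\psi(z)=\prod_{j=0}^{2k}\zeta\big(4(|z_j|-1)\big).
\]
The $\chi_n$ have disjoint supports. Let $\nu_0=1$ and $\nu_j(y)=\sum_nN_n^{-j}\chi_n(y)$ for $1\le j\le2k$. Define
\begin{align*}
X(x)&=\psi(z)\,\big(i\nu_0z_0,\,i\nu_1(y)z_1,\dots,i\nu_{2k}(y)z_{2k},\,0\big),\\
W(x)&=\psi(z)\sum_n\frac{\chi_n(y)}{N_n^3}\Big[(y-2^{-n})^2+\sum_{j=0}^{2k}(|z_j|-1)^2\\
&\hspace{10em}+\sum_{j=0}^{2k-1}\big(1-\cos(\theta_j-N_n\theta_{j+1})\big)\Big],\\
\phi(x)&=\psi(z)\sum_n\eps_n\chi_n(y)\prod_{j=k}^{2k}\zeta\big(N_n|e^{i\theta_j}-1|\big).
\end{align*}
Since $k\ge4$, the $n$th term of each series, multiplied by $\psi$, has $C^2$ norm at most $C\rho_n^{-2}N_n^{-1}$. These bounds are summable, so $X$, $W$ and $\phi$ are of class $C^2_b$. Set
\[
L(x,v)=\tfrac12|v-X(x)|^2+W(x),\qquad F(x,m)=\phi(x)\langle\phi,m\rangle .
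\]
Then $L$ is strict Tonelli. We have $\GG(m,m')=\langle\phi,m-m'\rangle^2$ and $\|\phi\|_2>0$, so (F0)--(F3) hold. Both $L$ and $F$ are nonnegative, and $L(0,0)=F(0,m)=0$. Thus (A2) and (A3) hold, and we may take $\bar m=\delta_0$, with $F(\bar m)=0$.

Consider the curves
\[
c_n(t)=\Big(\big(e^{i(t-T_n/2)N_n^{-j}}\big)_{0\le j\le2k},\;2^{-n}\Big).
\]
They lie in $\Omega$ and satisfy $L(c_n,\dot c_n)=0$. Let $m_0=\sum_n2^{-n}\delta_{c_n(0)}$.

Fix a large $n$, and write $N$, $T$, $\eps$, $c$ for $N_n$, $T_n$, $\eps_n$, $c_n$. Let $J$ be the interval $\{|t-T/2|\le\pi N^{k-1}\}$, which is contained in $[T/4,3T/4]$. We claim that
\begin{equation}\label{eq:claim}
\max_{t\in J}\langle\phi,m_t\rangle\ge2^{-n}\eps .
\end{equation}
This proves the proposition. Indeed, $\|f_t\|_2=\|\phi\|_2\langle\phi,m_t\rangle$, while $\eps\ge T^{-\frac14-\frac1{2k}}$ and $2^{-n}\ge T^{-1/n}$. Suppose that \eqref{eq:claim} fails.

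\smallskip
\noindent\textbf{II. The cost of the reference curve.} Let $t\in[0,T]$ satisfy $\phi(c(t))\ne0$, and put $s=t-T/2$. Then $|e^{isN^{-j}}-1|<2/N$ for $k\le j\le2k$. Recall that $|e^{i\theta}-1|\ge2|\theta|/\pi$ for $|\theta|\le\pi$. So, for these $j$, the bound $|s|\le\pi N^j$ implies $|s|\le\pi N^{j-1}$. Starting from $j=2k$ and descending, we find $t\in J$.

Since $\phi(c(t))\le\eps$, the total cost of $c$ is at most $|J|\eps^2=2\pi N^{-3}$. As $F\ge0$, every optimal curve $\gamma$ starting at $c(0)$ satisfies
\begin{equation}\label{eq:cheap}
\int_0^T\Big(\tfrac12|\dot\gamma-X(\gamma)|^2+W(\gamma)\Big)dt\le2\pi N^{-3}.
\end{equation}

\smallskip
\noindent\textbf{III. Optimal curves stay near the orbit.} Write $\gamma=(z,y)$. As long as no $z_j$ vanishes, choose continuous arguments $\theta_j(t)$ with $\theta_j(0)=-\frac T2N^{-j}$. Let $g(t)$ be any of the functions
\[
y-2^{-n},\qquad|z_j|-1,\qquad\theta_j-N\theta_{j+1}.
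\]
They all vanish at $t=0$. As long as they are all at most $\rho_n$ in absolute value, we have $\psi=\chi_n=1$ along $\gamma$. In that region the flow of $X$ rotates $z_j$ with angular speed $N^{-j}$ and preserves each $g$. Therefore
\[
|\dot g|\le CN|\dot\gamma-X(\gamma)|,\qquad g^2\le CN^3W(\gamma),
\]
and so $|\frac d{dt}g^2|\le CN^{5/2}L(\gamma,\dot\gamma)$. By \eqref{eq:cheap},
\begin{equation}\label{eq:confine}
|g|\le CN^{-1/4}.
\end{equation}
For large $n$ the right-hand side is smaller than $\rho_n$. By continuity, \eqref{eq:confine} then holds on all of $[0,T]$.

\smallskip
\noindent\textbf{IV. Optimal curves keep the schedule.} Let $\Delta_j(t)=\theta_j(t)-(t-T/2)N^{-j}$. By \eqref{eq:cheap} and the Cauchy--Schwarz inequality,
\[
|\Delta_0|\le2\int_0^T|\dot\gamma-X(\gamma)|\,dt\le CN^{k-3/2}.
\]
By \eqref{eq:confine}, $|\Delta_j-N\Delta_{j+1}|\le CN^{-1/4}$. Induction on $j$ gives
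\[
|\Delta_j|\le CN^{k-j-3/2}+CN^{-5/4}.
\]
For $j\ge k$ and $n$ large, it follows that $|\theta_j(T/2)|\le1/N$. Hence $\phi(\gamma(T/2))=\eps$. The optimal curves starting at $c(0)$ carry mass $2^{-n}$, and $\phi\ge0$. So $\langle\phi,m_{T/2}\rangle\ge2^{-n}\eps$. This contradicts the assumed failure of \eqref{eq:claim}. \qed

\end{document}
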